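# Cycle Counts Determine the Burn-in of the Bayesian Cut on Bounded-Degree Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian Cut partitions a graph by Gibbs sampling from a block model whose constrained link densities have been integrated out. We ask how many sweeps this sampler needs, from a uniformly random partition, before some community attains a small fixed modularity contribution. We fix the number of communities and the hyperparameters, and impose no density gap. Let ν_k be the number of k-cycles of the graph, and let Λ be the largest of 1 and the numbers ν_k^{1/k}. On every regular loopless multigraph with n nodes and bounded degree, we prove that the random-scan sampler needs n/Λ² sweeps, up to a factor O(log n) in either direction. Up to this factor, the burn-in is n^{1/3} sweeps on the eight-neighbor pixel torus and n^{1/2} on the four-neighbor torus. Counting each link twice reduces both to O(log n). The lower bound holds for every non-adaptive scan order, and for irregular bounded-degree graphs whose degree variance is below that predicted by the degree prior by a fixed margin.

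**Index Terms**—Bayesian Cut, degree-corrected stochastic block model, collapsed Gibbs sampling, burn-in, short cycles, Hardy inequality.

## 1 Introduction

Block models turn graph partitioning into statistical inference. Degree correction [2] accounts for heterogeneous nodes, and order constraints on the link densities make the inferred groups behave as communities [3], [4]. The Bayesian Cut (BC) of Taborsky, Vermue, Korzepa and Mørup [1] combines both. Its authors integrate out the constrained densities, give fast evaluations of the resulting integral, and report that the constraint makes Gibbs sampling more reliable. This makes each update cheap, but leaves open how many updates are needed.

Zhuo and Gao [5] prove polynomial mixing for a Metropolis sampler of a collapsed block model, given logarithmic degrees and an informative starting partition. Bhamidi et al. [6] prove an exponential lower bound for a modularity-based chain from an unfavorable start. Poor performance of single-node moves has been observed in simulations [7], [8]. For mixture models, Kamatani [9] and Ascolani, Manildo and Zanella [10] show that Gibbs samplers diffuse slowly along weakly identified directions. For sparse random graphs, Decelle et al. [11] found that the free energy is flat in the parameters in the undetectable phase. Mossel, Neeman and Sly [12] showed the role of short cycles in that phase.

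In this paper we show that cycle counts determine the running time of the BC sampler on a given graph, with no random graph model assumed. We prove a lower bound for bounded-degree graphs under a condition on the degree variance. We prove a matching upper bound, up to logarithmic factors, for the random scan on regular graphs. When degree correction is switched off, it also covers the irregular graphs satisfying that condition. To our knowledge, no earlier result determines the burn-in of a collapsed block model sampler in terms of the input graph.

On simple graphs covered by the lower bound, the sampler needs at least order n^{4/3}/log n updates, however fast the integral is evaluated. The exponent 4/3 is optimal.

The proofs use standard tools: loop and cluster expansions [13], [14], forward and backward martingales [15], [16], high-temperature contraction [17], [18], comparison with the uncollapsed sampler [19], the vector field method for Hardy inequalities [20], and the Feynman–Kac formula [21].

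## 2 Method

Let G be a loopless multigraph with adjacency matrix A, n nodes, N ≥ n/2 links, and degrees d_i ≤ Δ. A partition is a vector z ∈ {1,…,C}^n, where C ≥ 2.

**TABLE 1: Notation.**

| Notation | Meaning |
|---|---|
| d̄, σ² | Mean and variance of the degrees |
| ρ | Link density 2N/n² |
| n_a, D_a, N_a | Size, degree sum and number of internal links of community a |
| N_in, N_out, n_out² | Σ_a N_a, N − N_in, and n² − Σ_a n_a² |
| p_a, q_a | n_a/n and D_a/(2N) |
| e_ab | Fraction of the 2N oriented links that go from a to b |
| E₀ | Expectation over a uniformly random partition |

### 2.1 The collapsed posterior

The BC prior p_BC consists of independent gamma laws for η_out, η_1,…,η_C, conditioned on η_a ≥ η_out for all a. This corresponds to the default value one of the gap parameter in [1]. By [1, Eq. (6)], the posterior of z is proportional to w(z) = W(z)H(z), where

$$
\begin{aligned}
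W(z)&=\frac{e^{N}}{\rho^{N}}\int \eta_{out}^{N_{out}}e^{-\eta_{out}n_{out}^2/2}\prod_a \eta_a^{N_a}e^{-\eta_a n_a^2/2}\;p_{BC}(\eta)\,d\eta,\\
H(z)&=\prod_{a:\,n_a>0}\frac{\Gamma(\gamma n_a)\,n_a^{D_a}}{\Gamma(\gamma n_a+D_a)} .
\end{aligned}\tag{1}
$$

Here γ ∈ (0,∞] is the degree correction hyperparameter. The value γ = ∞ means no degree correction, and then H = 1.

### 2.2 Cycles and degree variance

For k ≥ 2, let ν_k be the number of sets of k links that form a cycle. A 2-cycle is a pair of parallel links. Define

$$
\Lambda=\max\Big\{1,\ \max_{k\ge2}\nu_k^{1/k}\Big\},\qquad f(t)=\sum_{k\ge2}\nu_k t^k. \tag{2}
$$

At most Δ^k cycles of length k pass through a node, so ν_k ≤ nΔ^k.

We assume, for a fixed ζ ∈ (0,1), that

$$
\sigma^2\le(1-\zeta)\big(\bar d+\bar d^{\,2}/\gamma\big). \tag{3}
$$

The second factor is the variance of a gamma-mixed Poisson degree with mean d̄ and shape γ. Every regular graph satisfies (3).

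Throughout, c and K denote positive constants that may change from line to line. They depend only on C, Δ, γ, ζ and the hyperparameters of p_BC. We write x ≍ y for cy ≤ x ≤ Ky. All statements are for sufficiently large n.

## 3 Inference

The sampler starts from a uniformly random partition. An update redraws one label from its conditional posterior, and a sweep is n updates. The random scan chooses each node to update uniformly and independently.

The first theorem bounds how fast the sampler can move away from chance.

**Theorem 3.1.** *Assume (3), and fix a reference partition z\* ∈ {1,…,C}^n. Let the sequence of updated nodes be arbitrary, but chosen independently of the labels. Suppose that*

$$1\le T\le \frac{c\,n}{\Lambda^2\log n}.$$

*With probability at least 1 − 1/n, throughout the first T sweeps each of the statistics*

$$p_a,\qquad e_{ab},\qquad \tfrac1n\#\{i:z_i=a,\ z_i^*=b\}$$

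*stays within K√(T log n / n) of its mean under a uniformly random partition.*

*Proof.* See Appendix 6.3. □

To measure the first appearance of community structure, put X_a = e_aa − p_a². On a regular graph, X_a is the contribution of community a to the modularity. If moreover C = 2, the modularity equals 2X_1. The *burn-in* τ_ε is the first time, in sweeps, at which max_a X_a ≥ ε.

**Theorem 3.2.** *Suppose that G is regular, or that γ = ∞ and (3) holds. There is a constant ε₀ > 0 such that, for every fixed ε ∈ (0,ε₀], the random-scan sampler satisfies*

$$
\Big\lfloor \frac{c_\varepsilon\, n}{\Lambda^2\log n}\Big\rfloor\ \le\ \tau_\varepsilon\ \le\ \frac{K\,n\log n}{\Lambda^2} \tag{4}
$$

*with probability at least 1 − 2/n. Here c_ε > 0 may also depend on ε.*

*Proof.* See Appendix 6.7. □

The intuition is as follows. Let j be the logarithm of the ratio of the inner to the outer link density. After summing over partitions, the gain in fit from a small j is cancelled by the loss of entropy, and the cancellation is exact on trees. Only cycles leave a remainder, of size roughly Σ_k ν_k j^k. The posterior of j is therefore flat up to j ≈ 1/Λ. A sweep changes the fitted value of j by about n^{-1/2}, so crossing the flat region takes about n/Λ² sweeps.

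## 4 Results and Discussion

### 4.1 Pixel graphs and other lattices

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, let G have fixed girth g and Ω(n) cycles of length g. With probability at least 1 − 2/n, τ_ε is within a factor O(log n) of n^{1−2/g} if g ≥ 3, and τ_ε = O(log n) if g = 2.*

*Proof.* We have ν_g^{1/g} ≤ Λ ≤ Δn^{1/g}. □

**TABLE 2: Random-scan burn-in. The last four rows hold up to a factor O(log n).**

| Graph | Order of Λ | Sweeps |
|---|---|---|
| Bounded-degree regular graph with doubled links | n^{1/2} | O(log n) |
| Eight-neighbor pixel torus | n^{1/3} | n^{1/3} |
| Four-neighbor pixel torus | n^{1/4} | n^{1/2} |
| Hexagonal torus | n^{1/6} | n^{2/3} |
| A ring and m separate triangles, 1 ≤ m ≤ n/6 | m^{1/3} | n/m^{2/3} |

For γ = ∞, the pixel rows also hold for square grids with a boundary, since their degree variance tends to zero.

Every simple graph has Λ ≤ Δn^{1/3}. Hence Theorem 3.1 forces order n^{1/3}/log n sweeps on every simple bounded-degree graph satisfying (3). The last row of Table 2 realizes every exponent between 1/3 and 1. It also shows that the effect of cycles is global. Adding n^{0.9} triangles, none connected to the ring, lowers the exponent from 1 to 0.4.

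### 4.2 Link weights and the constraint

Doubling all links changes neither the normalized cut nor the modularity of any partition. Yet it reduces the BC burn-in on the four-neighbor torus from about √n to O(log n) sweeps. In [1], image similarities are multiplied by 100 before rounding. Our result suggests that this factor also matters for speed. Its role resembles that of the posterior power used in [5].

The proof of Theorem 3.1 uses the prior on η only through Lemma 6.3. That lemma also holds for the unconstrained degree-corrected block model with gamma priors. The lower bound therefore applies with or without the constraint.

### 4.3 Scope

The upper bound concerns the first appearance of structure and does not assert mixing. Besides the setting studied here, [1] considers density gaps, sampling of γ, and a final greedy optimization. Our theorems do not cover these variants, or networks with unbounded degrees.

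## 5 Conclusion

On bounded-degree regular graphs, with fixed hyperparameters and no density gap, the random-scan Bayesian Cut needs n/Λ² sweeps from a random start, up to logarithmic factors. Neither faster marginalization nor another non-adaptive scan order can improve this exponent, while duplicating the links can. It remains open to remove the logarithms, and to prove the upper bound for systematic scans or for irregular graphs with finite γ.

## 6 Appendix

A function of z is *b-Lipschitz* if changing one label changes it by at most b.

### 6.1 Sums over sets of links

**Lemma 6.1.** *Give the links of a loopless multigraph weights κ_l ≥ 0, with total weight at most s ≤ 1/4 at each node. Let U be a set of nodes. The sum of ∏_{l∈S} κ_l over all link sets S whose components all meet U, including S = ∅, is at most e^{2s|U|}.*

*Proof.* Let κ(U) be the sum of the total weights at the nodes of U. We prove the bound e^{2κ(U)} by induction on the number of links. If no link meets U, the sum is 1.

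Otherwise delete a link l from U to some node v. The sets avoiding l contribute at most e^{2κ(U)−2κ_l}. If l ∈ S, all components of S∖{l} meet U∪{v}. These sets therefore contribute at most κ_l e^{2s}e^{2κ(U)−2κ_l}. Finally, 1 + κ_l e^{2s} ≤ e^{2κ_l}. □

**Lemma 6.2.** *Let q be a probability vector. Let r be a symmetric C×C matrix with rq = 0 and |r_ab| ≤ κ ≤ 1/(4Δ). Let the labels z_i be independent with laws π_i, and put g_i = ‖π_i − q‖₁. Then*

$$
\mathbb E\prod_{\text{links }ik}(1+r_{z_iz_k})\le\exp\Big(f(2\kappa)+4\kappa\Delta\sum_i g_i^2\Big).
$$

*Proof.* Expand the product over link sets. The expectation of each term factorizes over components. So the left side is at most exp(Σ_S |x_S|), where S ranges over nonempty connected link sets and x_S = E∏_{ik∈S} r_{z_i z_k}.

For sets containing a cycle, use |x_S| ≤ κ^{|S|}. By Lemma 6.1, those containing a given k-cycle contribute at most κ^k e^{2κΔk} ≤ (2κ)^k. Their total is at most f(2κ).

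If S is a tree, choose two leaves i and k. Since rq = 0, we may replace π_i and π_k by π_i − q and π_k − q in x_S. Hence

$$|x_S|\le\kappa^{|S|}g_ig_k\le\kappa^{|S|}\sum_{v\in V(S)}g_v^2.$$

By Lemma 6.1, the trees contribute at most (e^{2κΔ} − 1)Σ_v g_v² ≤ 4κΔ Σ_v g_v². □

### 6.2 The posterior mass near chance

Put λ = d̄/(γ + d̄). Then 1 − λ ≥ c, and (3) reads (1−λ)σ² ≤ (1−ζ)d̄.

**Lemma 6.3.** *After multiplying H by a factor independent of z, every partition without empty communities satisfies*

$$
n^{-K}\le W(z)\le e^{N\,\mathrm{KL}(e\|p\otimes p)},\qquad
\log H(z)=-\frac{2N}{\lambda}\mathrm{KL}\big(p+\lambda(q-p)\,\|\,p\big)+O(1).
$$

*For γ = ∞, the divergence term in log H is read as zero.*

*Proof.* The maximum of the likelihood over all symmetric density matrices is attained at η_ab = ρe_ab/(p_a p_b). This gives the upper bound on W.

For the lower bound, restrict (1) to η_out/ρ ∈ [1, 1+1/N] and η_a/ρ ∈ [1+1/N, 1+2/N]. This box satisfies the constraint and has prior mass at least n^{-K}. On it, the likelihood times e^N ρ^{-N} is at least e^{-2}.

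Since D_a ≤ Δn_a, Stirling's formula gives

$$\log H=\text{const}-\sum_a(\gamma n_a+D_a)\log\frac{\gamma n_a+D_a}{n_a}+O(1).$$

Now substitute γn_a + D_a = (2N/λ)(p_a + λ(q_a − p_a)). □

Let δ = δ₀/Λ, where δ₀ is a small constant. Let 𝓡 be the set of partitions with |p_a − 1/C| ≤ δ and |e_ab − 1/C²| ≤ δ for all a, b.

**Lemma 6.4.** *Under (3), E₀[w 1_𝓡] ≤ n^K.*

*Proof.* The pair (p,e) takes at most n^K values, and it determines q_a = Σ_b e_ab. It suffices to bound the contribution of the set 𝓣 ⊂ 𝓡 with one given value. Put

$$x_a=q_a/p_a-1,\qquad \chi^2=\sum_a p_ax_a^2,\qquad I=\mathrm{KL}(e\|q\otimes q).$$

Then |x_a| ≤ Kδ and Σ_a p_a x_a = 0. Also KL(e‖p⊗p) = I + 2KL(q‖p). Lemma 6.3 and Taylor expansion give, on 𝓣,

$$
\log w\le NI+(1-\lambda+K\delta)N\chi^2+K. \tag{5}
$$

Define probability vectors π_i(a) ∝ p_a exp((1−λ)(d_i − d̄)x_a). The logarithm of the i-th normalizing constant is at most (1+Kδ)(1−λ)²(d_i − d̄)²χ²/2. On 𝓣 we have Σ_i (d_i − d̄)x_{z_i} = 2Nχ². Therefore

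$$
\begin{aligned}
\sum_i\log\pi_i(z_i)&\ge-n\log C+2(1-\lambda)N\chi^2-\tfrac12(1+K\delta)(1-\lambda)^2n\sigma^2\chi^2\\
&\ge-n\log C+\big((1-\lambda)(1+\zeta)-K\delta\big)N\chi^2,
\end{aligned}\tag{6}
$$

where the second step uses (3).

Apply Lemma 6.2 with r_ab = e_ab/(q_a q_b) − 1 and κ = Kδ. Here g_i ≤ Kχ, and f(2κ) ≤ Σ_{k≥2}(2κΛ)^k ≤ 1 for small δ₀. The product over links is positive everywhere and equals e^{NI} on 𝓣. With (6), this gives

$$C^{-n}|\mathcal T|\le\exp\Big(1-NI-\big((1-\lambda)(1+\zeta)-K\delta\big)N\chi^2\Big).$$

Combining this with (5),

$$\mathbb E_0[w1_{\mathcal T}]\le K\exp\big(-((1-\lambda)\zeta-K\delta)N\chi^2\big).$$

This is at most K for small δ₀. □

### 6.3 Proof of Theorem 3.1

The next lemma is a form of the Lyons–Zheng decomposition [15], [16] that holds for any scan order.

**Lemma 6.5.** *Let z^0,…,z^m be a stationary single-site Gibbs chain for any distribution, with a fixed sequence of updated nodes. If φ is b-Lipschitz, then*

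$$\mathbb P\big(|\varphi(z^m)-\varphi(z^0)|\ge x\big)\le4e^{-x^2/(2mb^2)}.$$

*Proof.* Let φ_t be the stationary conditional mean of φ given the labels not updated at step t. It is a function of z^{t−1}, and also a function of z^t. Write

$$\varphi(z^m)-\varphi(z^0)=\sum_t\big(\varphi(z^t)-\varphi_t\big)-\sum_t\big(\varphi(z^{t-1})-\varphi_t\big).$$

The first sum is a martingale. Each update is reversible, so the second sum is a martingale in reversed time. Every increment lies conditionally in an interval of length b. Apply the Azuma–Hoeffding inequality to both sums at level x/2. □

*Proof of Theorem 3.1.* Condition on the sequence of nodes. All statistics in the theorem are (K/n)-Lipschitz. By the bounded differences inequality, with probability at least 1 − n^{-2} they all start within K√(log n / n) of their means. Call such starts *typical*.

Typical starts lie in 𝓡, and Lemma 6.3 gives w ≥ n^{-K} for them. Let π_𝓡 be the posterior conditioned on 𝓡. Lemma 6.4 then shows that

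$$C^{-n}\le n^K\pi_{\mathcal R}(z)\qquad\text{for typical }z. \tag{7}$$

Run the Gibbs chain for π_𝓡 from stationarity. Apply Lemma 6.5 and a union bound over the at most n² updates. No statistic moves by more than K₁√(T log n / n), except with probability Kn^{2−cK₁²}. For large K₁, (7) transfers this conclusion to the typical uniform starts, with failure probability at most n^{-2}.

If the constant c in the theorem is small, every statistic on such a path stays within δ/2 of its uniform mean. Every single-label change of a visited partition then lies in 𝓡. Thus the restricted and unrestricted samplers give these paths the same probability. □

### 6.4 The free energy of cycles

Put m(j) = 1 + (e^j − 1)/C and

$$F(j)=\log \mathbb E_0\,e^{jN_{in}}-N\log m(j).$$

**Lemma 6.6.** *For j between 0 and a small constant,*

$$0\le F(j)\le Kn,\qquad jF'(j)\ge cF(j),\qquad \Lambda j\le K\sqrt{1+F(j)},\qquad \nu_2j^2\le KF(j).$$

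*Proof.* Let t = (e^j − 1)/(e^j + C − 1), so that t ≍ j and dt/dj ≍ 1. In this proof we regard F as a function of t. Then

$$e^{F}=\mathbb E_0\prod_{\text{links }ik}\big(1+t(C\,1\{z_i=z_k\}-1)\big).$$

Lemma 6.2 with g_i = 0 gives F(t) ≤ f(2Ct).

The function C·1{a=b} − 1 is the sum of the nontrivial characters of ℤ/Cℤ at a − b. A product of characters has mean 0 or 1. So every link set contributes a nonnegative coefficient to e^F. In particular, F is nonnegative, nondecreasing, and convex in log t. A union of node-disjoint cycles has coefficient at least 1.

For a collection 𝓢 of cycles, let Ξ(𝓢) be the sum of t^{total length} over its node-disjoint subfamilies. Take a k-cycle O ∉ 𝓢, and let 𝓢′ consist of the members of 𝓢 disjoint from O. For small t,

$$\Xi(\mathcal S)\le\Xi(\mathcal S')\exp\Big(k\sum_{l\ge2}(\Delta t)^l\Big)\le2^k\,\Xi(\mathcal S').$$

Hence Ξ(𝓢∪{O}) = Ξ(𝓢) + t^kΞ(𝓢′) ≥ (1 + (t/2)^k)Ξ(𝓢). Adding the cycles one at a time gives

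$$\tfrac12f(t/2)\le F(t)\le f(2Ct). \tag{8}$$

The first and last claims follow from (8). If Λ > 1, then Λ^k = ν_k for some k ≥ 2. Then (Λt/2)^k ≤ 2F, which gives the third claim. For Λ = 1 that claim is trivial.

Finally, (8) gives F(t/(16C)) ≤ f(t/8) ≤ f(t/2)/16 ≤ F(t)/8. Convexity in log t yields t·dF/dt ≥ 7F/(8 log(16C)). □

### 6.5 Restoring the link densities

From now on, the assumptions of Theorem 3.2 hold. In both of its cases σ² ≤ (1−ζ)d̄. By Lemma 6.3, H ≍ 1 on partitions without empty communities.

Write η_out = ρe^s and η_a = η_out e^{J_a}, and put

$$j=\tfrac1C\sum_aJ_a,\qquad u=J-j\mathbf 1,\qquad v=s+\log m(j),\qquad y=(v,u).$$

We use the parameter θ = (v,J), or equivalently (j,y). The constraint becomes J ≥ 0. It implies |u| ≤ Cj and |θ| ≍ |(s,J)|. The logarithm of the normalized likelihood in (1) is

$$\ell^*(\theta,z)=N(1+s-e^s)+\sum_a\Big(J_aN_a-\rho e^s(e^{J_a}-1)\frac{n_a^2}{2}\Big).$$

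Let ℓ be the same expression with n_a(n_a − 1) in place of n_a². For bounded θ we have ℓ = ℓ\* + O(1). Define

$$Z(\theta)=\mathbb E_0\,e^{\ell(\theta,z)},\qquad \Psi=\log Z,\qquad \mu_\theta(z)\propto e^{\ell(\theta,z)}.$$

For a finite measure μ, let 𝓔_μ(h) = Σ_i Σ_z μ(z) Var_μ(h | z_{−i}). This is the Dirichlet form of the Gibbs chain that updates each node at rate one.

**Lemma 6.7.** *Let |θ| be at most a small constant. Let μ be either μ_θ or the probability measure proportional to e^{jN_in}. For every 1-Lipschitz φ and every h,*

$$\operatorname{Var}_\mu\varphi\le n,\qquad \operatorname{Cov}_\mu(h^2,\varphi)^2\le8n\,\mu(h^2)\,\mathcal E_\mu(h).$$

*Proof.* Changing z_k moves the conditional law of z_i by at most K|θ|(A_ik + 1/n) in total variation. These bounds sum over i to at most 1/2. By path coupling [17], the semigroup P_t of the chain contracts Lipschitz constants by e^{−t/2}.

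As in [18], the function ψ = ∫₀^∞ (P_tφ − μ(φ)) dt is therefore 2-Lipschitz and solves the Poisson equation for φ. Let z^{(i)} denote z with label i redrawn. For any function g,

$$|\operatorname{Cov}_\mu(g,\varphi)|=\tfrac12\Big|\sum_i\mathbb E\big(g(z)-g(z^{(i)})\big)\big(\psi(z)-\psi(z^{(i)})\big)\Big|\le\sum_i\mathbb E\,|g(z)-g(z^{(i)})|.$$

Take g = φ for the first claim. For the second, take g = h² and apply Cauchy–Schwarz. □

**Lemma 6.8.** *In a fixed neighborhood of θ = 0, all derivatives of Ψ of order at most three are O(n).*

*Proof.* We use the induction of [14]. For small complex θ,

$$e^{\ell}=e^{N(1+s-e^s)}\prod_{i<k}\big(1+b_{ik}(z_i,z_k)\big),\qquad |b_{ik}|\le K|\theta|(A_{ik}+1/n).$$

Let Z_U be the uniform mean of the product over pairs inside a node set U, with Z_∅ = 1. We claim that |Z_U/Z_{U∖{i}} − 1| ≤ 1/2 for i ∈ U.

Expanding according to the component of i gives

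$$Z_U=Z_{U\setminus\{i\}}+\sum_S\mathbb E_0\Big[\prod_{kl\in S}b_{kl}\Big]Z_{U\setminus V(S)}.$$

Here S ranges over nonempty connected sets of pairs in U that cover i. By induction on |U|, |Z_{U∖V(S)}/Z_{U∖{i}}| ≤ 2^{|V(S)|−1} ≤ 2^{|S|}. Lemma 6.1 with weights 2 max|b_kl| proves the claim for small |θ|.

Thus Ψ − N(1+s−e^s) is a sum of n bounded analytic logarithms of such ratios. Cauchy's estimates finish the proof. □

The next lemma supplies a direction in which posterior mass increases. For constants j₀ and B, let

$$\mathcal D=\{\theta: J\ge0,\ j\le j_0,\ |v|\le j_0\},\qquad \xi=\partial_j-B\,y\cdot\nabla_y .$$

**Lemma 6.9.** *There are constants j₀, B, K₀ > 0 and a smooth function Z̃ ≍ Z on 𝓓 such that, on 𝓓,*

$$\operatorname{div}(\tilde Z\xi)\ge\tfrac12F'(j)\,\tilde Z,\qquad Z\le Ke^{K_0F(j)}.$$

*Proof.* The constants c and K in this proof do not depend on j₀, provided j₀ is small.

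*Step 1: the line y = 0.* On this line, ℓ = jN_in − N log m(j) − R_j and ∂_vℓ = −R_j, where

$$R_j(z)=\frac{N(e^j-1)}{m(j)}\Big(\sum_a(p_a-1/C)^2-\frac1n\Big)\ge-K.$$

Under either measure of Lemma 6.7, symmetry gives E p_a = 1/C, and the lemma gives E R_j ≤ K. Using Jensen's inequality for the lower bound on Ψ, we obtain

$$\Psi(j,0)=F(j)+O(1),\qquad \partial_v\Psi(j,0)=O(1). \tag{9}$$

By symmetry, ∇_uΨ(j,0) = 0.

The function j ↦ ∂_vΨ(j,0) is bounded and has second derivative O(n). Taylor's formula with step n^{-1/2} shows that its first derivative is O(√n). Put U(j,y) = Ψ(j,y) − Ψ(j,0). Lemma 6.8 now gives

$$\partial_jU\ge-K\sqrt n\,|v|-Kn|y|^2\ge-K-Kn|y|^2. \tag{10}$$

*Step 2: curvature in y.* At θ = 0, the first derivative of ℓ in the direction y is

$$\sum_{i<k}(A_{ik}-\rho)\,u_{z_i}1\{z_i=z_k\}.$$

The kernel u_a·1{a=b} has mean zero and variance |u|²/C². Each of its two one-variable projections has variance |u|²/C³, so the remaining part has variance (C−2)|u|²/C³. Also Σ_{i<k} A_ik² = N + 2ν₂. By orthogonality, the variance of the displayed sum is

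$$\frac{|u|^2}{C^3}\big(n\sigma^2+(C-2)(N+2\nu_2)+O(1)\big).$$

The second derivative of ℓ in the direction y has mean −Nv² − (N/C² + O(1))|u|². Adding this mean to the variance gives

$$\nabla^2\Psi(0)[y,y]=-Nv^2-\frac{|u|^2}{C^3}\big(2N-n\sigma^2-2(C-2)\nu_2+O(1)\big).$$

We have 2N − nσ² ≥ 2ζN. On 𝓓, Lemma 6.6 gives ν₂|u|² ≤ KF(j). By Lemma 6.8, for small j₀ the second derivative of Ψ in the direction y is at most −cn|y|² + KF(j) along the segment from (j,0) to (j,y). Integrating and using (9),

$$U\le K+KF,\qquad -y\cdot\nabla_yU\ge cn|y|^2-K-KF. \tag{11}$$

The bound Z ≤ Ke^{K₀F} follows from (9) and (11).

*Step 3: the divergence.* Put Z̃ = exp(F + U + B′j). By (9), Z̃ ≍ Z. Since y has dimension C,

$$\operatorname{div}(\tilde Z\xi)/\tilde Z=F'+\partial_jU+B'-B\,y\cdot\nabla_yU-BC.$$

Choose B so that the term in n|y|² from (11) dominates that from (10). Then choose B′ to cover the constant terms. The right side is now at least F′ − BKF. By Lemma 6.6, F ≤ Kj₀F′, so it is at least F′/2 for small j₀. □

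### 6.6 A Hardy inequality for the collapsed sampler

Fix j₀ as above. Let

$$\Omega=\{z:\ p_a\ge1/(2C)\text{ and }X_a<\varepsilon\text{ for all }a\}.$$

Let Ω⁺ consist of the partitions within one label change of Ω. Put w̃(z) = ∫_𝓓 e^{ℓ(θ,z)} dθ. The constants c and K below do not depend on ε.

**Lemma 6.10.** *For small ε, w can be rescaled so that the following hold on Ω⁺:*

$$w\asymp\tilde w,\qquad n^{-K}\le\tilde w\le Ke^{K\varepsilon^2n},\qquad \ell(\theta,z)\le-cn\ \text{ for }\theta\in\mathcal D\text{ with }j=j_0.$$

*Proof.* On Ω⁺ we have p_a ≥ 1/(3C) and X_a ≤ 2ε. Put ψ(x) = e^x − 1 − x. For J ≥ 0,

$$
\begin{aligned}
\ell^*/N&=\sum_aJ_aX_a-\Big(1-\sum_ap_a^2\Big)\psi(s)-\sum_ap_a^2\,\psi(s+J_a)\\
&\le K\varepsilon|\theta|-c\min(|\theta|,|\theta|^2).
\end{aligned}
$$

For small ε this gives ℓ\* ≤ Kε²n everywhere, and ℓ\* ≤ −cn|θ| when |θ| ≥ j₀. Integrating over the part of 𝓓 with |θ| ≤ 1/n gives w̃ ≥ n^{-K}.

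In the coordinates θ, the prior density is a factor independent of θ times a function that is ≍ 1 on 𝓓 and at most e^{K|θ|} everywhere. After removing that factor, the region outside 𝓓 contributes at most e^{−cn} to (1). Since H ≍ 1, we obtain w ≍ w̃. □

With this scaling, put π(z) = C^{-n}w(z), an unnormalized version of the posterior. Define

$$Y(z)=\frac{1}{\tilde w(z)}\int_{\mathcal D}K_0F(j)\,e^{\ell(\theta,z)}\,d\theta\ \in[0,Kn].$$

**Lemma 6.11.** *There is ω ≍ Λ²/n such that every h vanishing outside Ω satisfies*

$$\omega\sum_z\pi(z)\big(1+Y(z)\big)h(z)^2\le\mathcal E_\pi(h).$$

*Proof.* Let j₁ be the first point of [0,j₀] where F = 1, or j₀ if there is none. By Lemma 6.6, j₁ ≤ K/Λ, and F′ ≥ cΛ√F on (j₁,j₀]. Define the continuous nondecreasing function

$$\phi(j)=\begin{cases}\Lambda(1+j/j_1),&j\le j_1,\\ 2\Lambda\sqrt{F(j)},&j_1<j\le j_0.\end{cases}$$

On both pieces, φ′ + φF′/2 ≥ cφ² and φ² ≥ Λ²(1+F)/2. Lemma 6.9 therefore gives div(φZ̃ξ) ≥ cφ²Z̃.

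Put M(θ) = μ_θ(h²), and apply the divergence theorem to MφZ̃ξ on the polytope 𝓓. On a face J_a = 0, the J_a-component of ξ is 1 + Bj > 0, so ξ points inward. It also points inward on the faces |v| = j₀.

Only the face j = j₀ can therefore have positive outward flux. By Lemma 6.10, this flux is at most

$$e^{-cn}\,\mathbb E_0h^2\le n^Ke^{-cn}\int_{\mathcal D}MZ.$$

Since φ ≥ 1, it can be absorbed into ∫φ²MZ. We obtain

$$\int_{\mathcal D}\phi^2MZ\le K\int_{\mathcal D}\phi\,|\xi\cdot\nabla M|\,Z.$$

Now ξ·∇M = Cov_{μ_θ}(h², ξ·∇ℓ), and ξ·∇ℓ is K-Lipschitz in z. Lemma 6.7 and Cauchy–Schwarz give

$$\Lambda^2\int_{\mathcal D}(1+F)MZ\le Kn\int_{\mathcal D}\mathcal E_{\mu_\theta}(h)\,Z. \tag{12}$$

The integral on the left equals E₀[w̃(1 + Y/K₀)h²]. This is at least cΣ_z π(1+Y)h².

For the right side, let h_i = E_π[h | z_{−i}]. A conditional variance is at most the conditional mean square distance to any function of z_{−i}. Moreover, h − h_i vanishes outside Ω⁺. Hence

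$$\int_{\mathcal D}\mathcal E_{\mu_\theta}(h)\,Z\le\sum_i\mathbb E_0\big[\tilde w\,(h-h_i)^2\big]\le K\mathcal E_\pi(h).$$

Substituting both estimates into (12) proves the lemma. □

### 6.7 Proof of Theorem 3.2

*Lower bound.* Take T to be the left side of (4), which we may assume is at least 1. For small c_ε, Theorem 3.1 gives |X_a| ≤ K√c_ε < ε throughout the first T sweeps, with probability at least 1 − 1/n.

*An exponential moment.* Run the sampler in continuous time, updating each node at rate one. Let τ be its exit time from Ω, and put

$$V_t=\omega\int_0^t\big(1+Y(z^r)\big)\,dr.$$

Let 𝓛 be the generator of the chain killed on leaving Ω. By Lemma 6.11, the self-adjoint operator 𝓛 + ω(1+Y) is nonpositive on L²(Ω,π), so its semigroup is a contraction. The starting law has density 1/w with respect to π. The Feynman–Kac formula gives

$$\mathbb E\big[1\{\tau>t\}\,e^{V_t-Y(z^t)/2}\big]\le\big(\mathbb E_0[1_\Omega/w]\big)^{1/2}\big(\mathbb E_0[1_\Omega\,w\,e^{-Y}]\big)^{1/2}\le n^K. \tag{13}$$

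The first factor is bounded by Lemma 6.10. For the second, Jensen's inequality and Lemma 6.9 give E₀[w̃e^{−Y}] ≤ ∫_𝓓 e^{−K₀F}Z ≤ K.

*Leaving Ω.* Put L = K₁ log n and T = 2 + K₂ω^{-1} log n. We choose K₁ large first, and then K₂ large in terms of K₁. Since 1 ≤ Λ² ≤ Kn, we have T ≤ Kn log n/Λ² ≤ n².

We claim that, on every path with τ > T, the set

$$\mathcal B=\{t\le T:\ V_t-Y(z^t)/2\ge L\}$$

has Lebesgue measure at least 1. Suppose that it does not. Outside 𝓑 we have Y ≥ 2(V − L)₊, and hence V′ ≥ ω(1 + 2(V − L)₊). Define

$$\Theta(x)=\int_0^x\frac{dr}{1+2(r-L)_+}\le L+\tfrac12\log(1+2x).$$

The function Θ(V_t) is nondecreasing, and it grows at rate at least ω outside 𝓑. So Θ(V_{T−1}) ≥ ω(T − 2) = K₂ log n.

For large K₂ this forces V_{T−1} ≥ n² ≥ L + max Y/2. Then [T−1,T] ⊂ 𝓑, a contradiction. This proves the claim.

Integrating (13) over t ≤ T now gives e^L P(τ > T) ≤ Tn^K. Thus P(τ > T) ≤ n^{-2} for large K₁. The number of updates by time T is Poisson with mean nT. So the discrete random-scan sampler leaves Ω within 2T sweeps, with probability at least 1 − 2n^{-2}.

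*The manner of exit.* It remains to exclude an exit through

$$\mathcal U=\{z\in\Omega^+:\ p_a<1/(2C)\text{ for some }a\}.$$

By Hoeffding's inequality and Lemma 6.10,

$$\pi(\mathcal U)\le Ke^{K\varepsilon^2n-cn},$$

which is exponentially small in n if ε₀ is small.

The uniform start lies in Ω except with exponentially small probability. On Ω its law is at most n^Kπ, and π is invariant. The probability of visiting 𝓤 in the first 2nT updates is therefore exponentially small.

Hence, with probability at least 1 − 1/n, the sampler leaves Ω within 2T sweeps at a partition with max_a X_a ≥ ε. This is the upper bound in (4). □
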